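# How Many Latents Does the Sparse Coding ELBO Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding is meant to find more features than the data have dimensions. We determine how many it finds when the standard model, with Laplace prior and Gaussian noise, is trained by maximizing the ELBO with diagonal Gaussian posteriors. Let $D$ be the data dimension and $K$ the number of latents with a nonzero generative field. We prove three results with absolute constants $c,C$. (A) For every data set and at every local maximum, the kurtoses $\kappa_h$ of the active latents' codes satisfy $\sum_h\kappa_h^{-1/2}\le CD$, and the exponent is optimal. (B) If the data are whitened and come from a sparse coding model with any number of sources, then $K\le CD$ at every local maximum of the population ELBO. All other latents collapse exactly. (C) On the same data, with at least $D$ latents available, every global maximum has $K\ge cD$, even if the data are pure noise. Maximum likelihood recovers the number of sources, whereas the ELBO returns the data dimension up to a constant factor.

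## 1 INTRODUCTION AND RELATED WORK

The standard probabilistic model of sparse coding generates $x\in\mathbb R^D$ from latents $z\in\mathbb R^H$ by

$$p(z)=\prod_{h=1}^H\tfrac12e^{-|z_h|},\qquad p(x\mid z)=\mathcal N(x\mid Wz,\sigma^2\mathbb I).\tag{1}$$

The columns $W_h$ are the generative fields, and their lengths $\lambda_h=\|W_h\|$ are the scales. Much of the interest in the model concerns the overcomplete case $H>D$ (Olshausen and Field, 1997).

The likelihood is intractable, so one commonly maximizes the ELBO with Gaussian posteriors $q$. Velychko et al. (2024) moved the scales into the prior and showed that, once scales and noise are optimized, the ELBO equals the analytic entropy sum

$$\mathbb E_x\,\mathcal H[q(z\mid x)]-\mathcal H[p(z)]-\mathcal H[p(x\mid z)].\tag{2}$$

They presented this objective as an approximation to maximum likelihood that needs no tuning of the sparsity weight. In their overcomplete experiment, with $D=256$ and $H=400$, the unweighted objective drove more than 200 scales close to zero. Such an outcome could come from the optimizer, from the data, or from the objective. We ask how many latents the objective itself can keep.

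Pruning by variational learning has been reported many times (MacKay, 2001; Turner and Sahani, 2011). Berkes et al. (2007) found variational model selection for sparse coding to be biased against overcompleteness. The closest theorems concern Gaussian priors, where optimal linear models reduce to probabilistic PCA (Lucas et al., 2019; Wang and Ziyin, 2022; see also Stühmer et al., 2020). There, more than $D$ latents cannot improve the likelihood, so pruning loses nothing. Other results count active latents in the limit of vanishing noise (Dai and Wipf, 2019; Lu et al., 2025).

With a Laplace prior, each additional field changes the data distribution, and the optimal encoder is nonlinear. The deterministic $l_1$ objective can keep adding fields until every ray of data has its own (Bach et al., 2008; Dorrell, 2026). We know of no earlier bound on the number of active latents for the ELBO of model (1). The bounds below hold at positive, learned noise, and the upper bounds hold at all local maxima.

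## 2 LOCAL MAXIMA OF THE ELBO

### 2.1 Parameterization

The data are a random vector $x$ with finite second moments, and $\mathbb E$ averages over $x$. A finite data set corresponds to its empirical distribution. For $q(z\mid x)=\prod_h\mathcal N(\nu_h,\tau_h^2)$, the negative ELBO of one point is, up to a constant,

$$F=\frac D2\log(2\pi\sigma^2)+\frac{\|x-W\nu\|^2+\sum_h\lambda_h^2\tau_h^2}{2\sigma^2}+\sum_h\Big(\tau_h\mathcal M\big(\tfrac{\nu_h}{\tau_h}\big)-\log\tau_h\Big).\tag{3}$$

Here $\mathcal M(a)=\sqrt{2/\pi}\,e^{-a^2/2}+a\operatorname{erf}(a/\sqrt2)$ is the softened magnitude of Velychko et al. (2024), so that $\tau_h\mathcal M(\nu_h/\tau_h)=\mathbb E_q|z_h|$.

As a function of $(\nu,\tau)$, $F$ is coercive and has a positive definite Hessian (cf. Challis and Barber, 2013). Its minimizer is therefore unique and smooth in $(x,W,\sigma)$. We study

$$\mathcal L(W,\sigma)=-\mathbb E\min_{\nu,\tau}F .$$

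Since (2) is the ELBO maximized over scales and noise, each local maximum of the non-amortized diagonal entropy objective is a local maximum of $\mathcal L$. Working with $\mathcal L$ also includes the collapsed points $\lambda_h=0$.

A latent is **active** if $W_h\ne0$, and $K$ is the number of active latents. We allow a noise floor $\sigma\ge\sigma_0$, where $\sigma_0=0$ means no floor. For $\sigma_0>0$ global maxima exist, because $\mathcal L$ is continuous and $F\ge D\log\sigma+\sum_h\log^+(\lambda_h/\sigma)-\text{const}$. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 Optimality Conditions

At the parameter under study, rescale $x$ and $W$ so that $\sigma=1$. Let $\nu,\tau$ be the optimal variational parameters, regarded as functions of $x$, and put $r=x-W\nu$. For each latent, dropping its index, define

$$t=\lambda^2,\quad a=\nu/\tau,\quad u=\operatorname{erf}(a/\sqrt2),\quad \varphi=\sqrt{2/\pi}\,e^{-a^2/2},$$

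$$\ell=t\tau^2,\qquad \omega=u\nu,\qquad \beta=\varphi/\tau .$$

We also write $v=\pi/2$.

**Lemma 1 (Optimality conditions).** *For all $x$ and $h$,*

$$u_h=W_h^{\mathsf T}r,\qquad \ell_h+\tau_h\varphi_h=1.\tag{4}$$

*At a local maximum of $\mathcal L$,*

$$\mathbb E\omega_h=\mathbb E\ell_h,\qquad \mathbb E\|r\|^2+\sum_h\mathbb E\ell_h\le D,\tag{5}$$

*with equality if the noise is above its floor. Moreover, for all $\delta_h\in\mathbb R^D$ and all square-integrable functions $f_h,\gamma_h$ of $x$,*

$$Q:=\mathbb E\Big\|\sum_h(\delta_h\nu_h+W_hf_h)\Big\|^2+\sum_h\mathbb EQ_h\ge0,\tag{6}$$

*where*

$$Q_h=\tau_h^2\|\delta_h\|^2+4\tau_h^2\gamma_h\delta_h^{\mathsf T}W_h+(1+\ell_h)\gamma_h^2+\beta_h(f_h-\nu_h\gamma_h)^2-2f_h\delta_h^{\mathsf T}r .$$

*Proof.* We have $\mathcal M'=u$ and $\mathcal M''=\mathcal M-a\mathcal M'=\varphi$. Thus (4) states that $\partial_\nu F=\partial_\tau F=0$. In particular, an inactive latent has $\nu=0$ and $\tau^2=1/\beta=v$.

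For fixed $W$, (4) bounds each $\tau_h$ above and below uniformly in $x$. It also bounds the projection of $r$ onto the span of $W$. Hence $\sum_h\omega_h=r^{\mathsf T}W\nu$, and with it $\nu$, grows at most linearly in $x$.

For bounded $f,\gamma$, consider the path $(W+\epsilon\delta,\ \nu+\epsilon f,\ \tau(1+\epsilon\gamma))$. Along it $\mathbb EF\ge-\mathcal L(W+\epsilon\delta,1)$, so $\mathbb EF$ has a local minimum at $\epsilon=0$. The growth bounds let us differentiate twice under the expectation. The first derivative gives $\mathbb E[r\nu_h]=W_h\mathbb E\tau_h^2$, and therefore $\mathbb E\omega_h=\mathbb E\ell_h$. The second derivative is $Q$, which is continuous in $f,\gamma\in L^2$. The remaining claim is $\partial_\sigma\mathbb EF\ge0$. ∎

By (4), $\sqrt\ell\ge(1+t^{-1/2})^{-1}$. So (5) already shows that at most $D(1+1/s)^2$ latents have $\lambda_h\ge s\sigma$. This leaves room for any number of fields below the noise level, which is where most fields of a large true dictionary lie when the signal-to-noise ratio is fixed. The main work is to control those fields.

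## 3 THE NUMBER OF ACTIVE LATENTS

### 3.1 Arbitrary Data

For an active latent, let $\kappa_h=\mathbb E\nu_h^4/(\mathbb E\nu_h^2)^2\in[1,\infty]$ be the kurtosis of its code.

**Theorem 1 (Overcompleteness requires kurtosis).** *For all data, all $H$, and every local maximum of $\mathcal L$,*

$$\sum_{h\ \mathrm{active}}\kappa_h^{-1/2}\le CD .$$

*In particular, at least half of the active latents have $\kappa_h\ge(K/(2CD))^2$, and a data set of $N$ points admits only $K\le CD\sqrt N$.*

*Proof sketch.* A latent with a small scale either produces rare large spikes or responds almost linearly to the residual. If there are many more than $D$ latents of the second kind, the contribution of one of them can be transferred to the others at little cost. This yields a direction with $Q<0$. Spiking latents satisfy $\kappa_h^{-1/2}\le Ct_h$, and (5) bounds the sum of their $t_h$. The full proof is in Appendix B.

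**Theorem 2 (Sharpness).** *There is an absolute constant $L$ such that, for all large $D$, some data set of $N=LD(D-1)$ points has a strict local maximum with $K=H=D(D-1)$.*

The proof is in Appendix E. Since $\kappa_h\le N$, the exponent $1/2$ in Theorem 1 cannot be lowered, and the order $D\sqrt N$ is attained.

### 3.2 Smooth Data with Light Tails

Suppose that the data distribution satisfies

$$\operatorname{Var}g\le P\,\mathbb E\|\nabla g\|^2,\qquad(\mathbb E\operatorname{div}G)^2\le J\,\mathbb E\|G\|^2\tag{7}$$

for all locally Lipschitz $g\in L^2$ and all smooth Lipschitz vector fields $G$. Thus $P$ is a Poincaré constant. For a smooth density $p$, one may take for $J$ the Fisher information $\mathbb E\|\nabla\log p\|^2$.

**Theorem 3 (Exact collapse).** *Under (7), every local maximum of $\mathcal L$ satisfies $K\le C\,PJ$. Moreover, at most $D+36\sigma^2J$ latents have $\lambda_h\ge\sigma$.*

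*Proof sketch.* The Poincaré inequality rules out spikes when $\lambda_h^2\le c\sigma^4/P$. The Fisher information bounds the sum of the small $\lambda_h^2$ by $C\sigma^4J$. The learned noise level cancels in the ratio. The full proof is in Appendix C.

### 3.3 Latents Without Sources

The ELBO also activates latents for which the data give no reason.

**Theorem 4 (Spurious latents).** *Let $x$ have covariance $\Sigma\succ0$, and let each one-dimensional projection of $x$ be a scale mixture of centered Gaussians. If $H\ge D$ and $2\sigma_0^2\le\lambda_{\min}(\Sigma)$, then every global maximum has $K\ge cD$. For $x\sim\mathcal N(0,\mathbb I)$, it has $K>D/2$.*

*Proof sketch.* An inactive latent pays for the mismatch between its Gaussian posterior and the Laplace prior. An active latent can reduce this cost by letting its variance depend on the data. The full proof is in Appendix D.

### 3.4 Relation to Maximum Likelihood

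We now combine the two bounds for data generated by a sparse coding model.

**Theorem 5 (The ELBO counts dimensions).** *Let $x=W^\star s+n$, where $W^\star$ has $H^\star\ge0$ nonzero columns, $s$ has independent standard Laplace entries, and $n$ is an independent centered Gaussian vector. Assume $\Sigma=\operatorname{Cov}x\succ0$. Then every local maximum of $\mathcal L$ has*

$$K\le C\,\lambda_{\max}(\Sigma)\operatorname{tr}\Sigma^{-1}.$$

*If $\Sigma=\mathbb I$, $H\ge D$ and $\sigma_0^2\le1/2$, then every global maximum has*

$$cD\le K\le CD,\qquad\text{whatever the value of }H^\star.$$

*Proof.* Write $x=By$, where $y=(s,e)$ and $e$ is standard Gaussian. The standard Laplace law has Poincaré constant 4 (Bobkov and Ledoux, 1997) and variance 2. The standard Gaussian has Poincaré constant 1. By tensorization we may take $P=2\lambda_{\max}(\Sigma)$.

The score $\psi=(\operatorname{sign}s,e)$ has identity covariance, and $BB^{\mathsf T}\succeq\Sigma/2$. Integration by parts gives $\mathbb E\operatorname{div}G=\mathbb E[G^{\mathsf T}(BB^{\mathsf T})^{-1}B\psi]$. By Cauchy–Schwarz we may take $J=2\operatorname{tr}\Sigma^{-1}$.

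Finally, Laplace variables are Gaussian scale mixtures, and hence so are all projections of $x$. Theorems 3 and 4 now apply. ∎

Whitening preserves the form of these data, so the two-sided bound covers every ground truth after the usual preprocessing.

For comparison, suppose that $n\sim\mathcal N(0,\sigma_\star^2\mathbb I)$ with $\sigma_\star>\sigma_0$, and that $H\ge H^\star$. Any maximizer of the expected log-likelihood reproduces the characteristic function

$$e^{-\sigma_\star^2\|\xi\|^2/2}\prod_j\big(1+(\xi^{\mathsf T}W_j^\star)^2\big)^{-1}.$$

Its decay determines $\sigma_\star$, and unique factorization determines the fields up to sign and order (cf. Eriksson and Koivunen, 2004). Maximum likelihood thus has $K=H^\star$.

White data of this form exist for $H^\star=0$ and, using tight frames, for every $H^\star\ge D$. On such data, ELBO maximization is inconsistent when $H^\star=0$ and when $H^\star>CD$. In the second case the true dictionary is not even a local maximum.

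## 4 DISCUSSION

Collapse in large sparse coding models is a property of the objective. It persists with unlimited data, a correct model and exact optimization. Highly overcomplete local maxima exist, but only with codes whose kurtosis grows at least quadratically in $K/D$. Whitened data from the model's own prior do not support such codes.

A related effect, in which an unpenalized objective limits its own number of components, is known for nonparametric mixture estimation (Polyanskiy and Wu, 2020). Spurious structure from mean-field inference is known for topic models (Ghorbani et al., 2019). Here both effects occur together and fix the order of $K$.

Our constants $c$ and $C$ are far from one. The results determine scaling and do not predict the count in a particular experiment. They also concern optimal diagonal posteriors. Whether the upper bounds persist for full covariances or restricted encoders remains open.

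## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.
- Berkes, P., Turner, R., and Sahani, M. (2007). On sparsity and overcompleteness in image models. *NeurIPS*.
- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Relat. Fields* 107.
- Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR* 14.
- Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. *ICLR*.
- Dorrell, W. (2026). How optimality structures sparse dictionaries. arXiv:2606.02385.
- Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11.
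- Ghorbani, B., Javadi, H., and Montanari, A. (2019). An instability in variational inference for topic models. *ICML*.
- Giordano, R., Broderick, T., and Jordan, M. (2018). Covariances, robustness, and variational Bayes. *JMLR* 19.
- Lu, Y., Zhu, X., He, T., and Wipf, D. (2025). Sparse autoencoders, again? *ICML*.
- Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. (2019). Don't blame the ELBO! *NeurIPS*.
- MacKay, D. (2001). Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note.
- Olshausen, B. and Field, D. (1997). Sparse coding with an overcomplete basis set. *Vision Research* 37.
- Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- Stühmer, J., Turner, R., and Nowozin, S. (2020). Independent subspace analysis for unsupervised learning of disentangled representations. *AISTATS*.
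- Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*.
- Velychko, D., Damm, S., Fischer, A., and Lücke, J. (2024). Learning sparse codes with entropy-based ELBOs. *AISTATS*. arXiv:2311.01888.
- Wang, Z. and Ziyin, L. (2022). Posterior collapse of a linear latent variable model. *NeurIPS*.

# Supplementary Materials

In Appendices A–C we fix a local maximum and normalize $\sigma=1$. We write $\mathbb E[X;A]=\mathbb E[X1_A]$.

## A ELEMENTARY ESTIMATES

Concavity of $\operatorname{erf}$ on $[0,\infty)$ gives $|u|\ge|a|\varphi$ and $|u|\ge\frac23\min(1,|a|)$. Also $\tau\le1/\varphi$ by (4). Therefore

$$(1-\ell)a^2=\beta\nu^2\le\omega,\qquad |a|\le1\Rightarrow\tau^2<\tfrac92,\qquad |a|\ge1\Rightarrow|u|\ge\tfrac23.\tag{8}$$

Suppose $t\le1/9$. Where $|a|>1$ we have $\ell\le\sqrt\ell\le\tau/3\le\omega/2$. Since $\mathbb E\omega=\mathbb E\ell$, it follows that $\mathbb E\ell\le2\,\mathbb E[\ell;|a|\le1]$. On the latter event $\ell\le9t/2\le1/2$. Hence

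$$t\le\tfrac19\quad\Rightarrow\quad\mathbb E\omega=\mathbb E\ell\le\min\{9t,\ 4\,\mathbb E[\ell(1-\ell)]\}.\tag{9}$$

Next we record the linear response of the encoder (cf. Giordano et al., 2018). Differentiating the second equation of (4) at fixed $t$ gives

$$\frac{d\nu}{du}=\Gamma:=\frac1\beta+\frac{\nu^2}{1+\ell}.$$

With $\Lambda=W^{\mathsf T}W+\operatorname{diag}(1/\Gamma_h)$, the first equation then gives

$$\nabla\nu=\Lambda^{-1}W^{\mathsf T},\qquad\nabla r=\Big(\mathbb I+\sum_h\Gamma_hW_hW_h^{\mathsf T}\Big)^{-1}.\tag{10}$$

Put $\chi_h=(\Lambda^{-1})_{hh}$. The Schur complement formula gives $\chi=\Gamma/(1+\theta\Gamma)$, where

$$\theta_h=\min_{f:\,f_h=1}\Big(\|Wf\|^2+\sum_{j\ne h}f_j^2/\Gamma_j\Big)\in[0,t_h].$$

We have $W^{\mathsf T}W\preceq\Lambda$, $\tau^{-2}=t+\beta$, and $\Gamma\ge\max(1/\beta,\nu^2/2)$. These imply

$$\|\nabla\nu_h\|^2\le\chi_h,\qquad\tau^2\le\chi,\qquad\chi\ge\min\Big(\frac{\nu^2}4,\frac1{2t}\Big).\tag{11}$$

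## B PROOF OF THEOREM 1

Let $0<\zeta\le1/120$ be an absolute constant, to be fixed in Lemma 3. Constants in $O(\cdot)$ are absolute and independent of $\zeta$. Call a latent *weak* if $0<t\le\zeta^2$. For a weak latent define

$$\mathsf B=\{|\nu|\le60\},\qquad\mathsf T=\{|\nu|>60\},\qquad S=\mathbb E[\nu^2;|\nu|>\zeta/t],\qquad\eta=\nu-vu .$$

Thus $S$ measures the spikes, and $\eta$ is the nonlinear part of the code. Note that $\zeta/t\ge120$. A weak latent is *quiet* if $S\le\zeta t$.

By (4), $\tau$ is smallest at $a=0$. For a weak latent this gives, for all $x$,

$$\tau\ge\sqrt v\,(1-vt)\ge1,\qquad\beta\le1/v+O(t).\tag{12}$$

On $\mathsf T$, (8) gives $|u|\ge2/3$, so $\mathbb E[|\nu|;\mathsf T]\le14t$ by (9).

On $\mathsf B$ we have $\tau,|a|\le60$ and $\ell\le3600t\le1/4$. There, $\Gamma$ and $\omega$ are $O(1)$, while $a^2$ and $\nu^2$ are $O(\omega)$. Using $\varphi=v^{-1/2}+O(a^2)$ and $u=v^{-1/2}a+O(|a|^3)$ with (4), we obtain

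$$\tau=\sqrt v+O(t+\omega),\qquad\eta=O\big((t+\omega)\sqrt\omega\big)\qquad\text{on }\mathsf B.\tag{13}$$

### B.1 Rescaling One Latent

**Lemma 2.** *Every weak latent satisfies*

$$\mathbb E[\omega^2;\mathsf B]+\mathbb E[\chi+|\nu|;\mathsf T]=O(t^2+tS/\zeta),\qquad\mathbb E[\nu^2;\mathsf T]=O(\zeta^2t+S).$$

*Proof.* Let the latent have index $k$. In (6), take $\delta_k=W_k$ and all other $\delta_h=0$. Replace $(f_k,\gamma_k)$ by $(f_k-\nu_k,\gamma_k-1)$. Since $\mathbb E\omega_k=\mathbb E\ell_k$, the result is

$$0\le1+\mathbb E\Big[\|Wf\|^2+\sum_h\big((1+\ell_h)\gamma_h^2+\beta_h(f_h-\nu_h\gamma_h)^2\big)-2u_kf_k-2(1-\ell_k)\gamma_k\Big].$$

We minimize the bracket for each $x$, dropping the index $k$. Put $f_0=\nu(1-\ell)/(1+\ell)$. Minimizing over everything except $f=f_k$ leaves

$$\theta f^2+\frac{(f-f_0)^2}\Gamma-2uf-\frac{(1-\ell)^2}{1+\ell}.$$

The minimum over $f$ is $-Z\le0$, where

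$$Z=X+\frac{(1-\ell)^2}{1+\ell},\qquad X=\frac{\Gamma u^2+2uf_0-\theta f_0^2}{1+\theta\Gamma}.$$

Use the minimizer on $\{\|x\|\le j\}$ and zero elsewhere, and let $j\to\infty$. This gives $\mathbb EZ\le1$. As $(1-\ell)^2/(1+\ell)\ge1-3\ell$, we conclude that

$$\mathbb E[X-3\omega]\le0.\tag{14}$$

By (8), $\Gamma u^2\ge\omega+\omega^2/2$. Also $2uf_0\ge2\omega-4\ell\omega$ and $\theta f_0^2\le t\nu^2$. On $\mathsf B$ it follows that

$$X-3\omega\ge\omega^2/2-O(t)\,\omega\ge\omega^2/4-O(t^2).$$

On $\mathsf T$, the bounds $uf_0\ge0$ and $\nu^2\le2\Gamma$ give $X\ge(4/9-2t)\chi$. The last inequality of (11) gives

$$|\nu|\le\chi/15+(t/\zeta)\,\nu^2\,1_{\{|\nu|>\zeta/t\}}\qquad\text{on }\mathsf T.\tag{15}$$

Since $\omega\le|\nu|$, we get $X-3\omega\ge\chi/5-(3t/\zeta)\nu^21_{\{|\nu|>\zeta/t\}}$ on $\mathsf T$. Inserting both lower bounds into (14), and then using (15) again, proves the first claim.

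Where $|\nu|\le\zeta/t$, (11) and $t\le\zeta^2$ give $\nu^2\le4\zeta^2\chi/t$. The second claim therefore follows from the first. ∎

For a quiet latent, the first bound of Lemma 2 is $O(t^2)$. Use (13) on $\mathsf B$, and use $\tau^2\le\chi$ and $|\eta|\le2|\nu|$ on $\mathsf T$. This gives $\mathbb E|u\eta|=O(t^2)$ and the first two of the estimates

$$\mathbb E\tau^2=v+O(t),\qquad\mathbb E\eta^2=O(\zeta t),\qquad\mathbb Eu^2=t+O(t^2).\tag{16}$$

The third follows from $v\,\mathbb Eu^2=\mathbb E\omega-\mathbb E[u\eta]=t\,\mathbb E\tau^2+O(t^2)$.

### B.2 Transferring a Latent to the Others

**Lemma 3.** *For a sufficiently small absolute constant $\zeta$, at most $CD$ latents are quiet.*

*Proof.* Order the quiet latents so that $t_1\ge\dots\ge t_m$. Put $V_h=(W_h,\nu_h)/\sqrt{t_h}$, a vector in the Hilbert space $\mathbb R^D\oplus L^2$.

Fix $k$ and real numbers $b_1,\dots,b_{k-1}$. Let $\alpha_h=b_h\sqrt{t_k/t_h}$ and $\bar\ell=\mathbb E\ell_k\in[t_k,1]$. In (6) choose

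$$(\delta_k,f_k,\gamma_k)=(W_k,\ \nu_k,\ -\bar\ell/3),\qquad(\delta_h,f_h,\gamma_h)=(-\alpha_hW_k,\ -\alpha_hvu_k,\ 0)\quad(h<k),$$

and zero for all other latents. By (8) and (5),

$$\mathbb EQ_k\le2\bar\ell\gamma_k+(1+2\bar\ell)\gamma_k^2\le-t_k^2/3 .$$

For $h<k$, the leading terms cancel by (12) and (16). Since $t_k\le t_h$,

$$\mathbb EQ_h=\alpha_h^2\,\mathbb E\big[t_k\tau_h^2+(v^2\beta_h-2v)u_k^2\big]\le O(\alpha_h^2t_kt_h)=O(b_h^2t_k^2).$$

The vector inside the norm in (6) equals

$$W_k\Big(\nu_k-\sum_{h<k}\alpha_h\nu_h\Big)+vu_k\Big(W_k-\sum_{h<k}\alpha_hW_h\Big)+W_k\eta_k .$$

By (16), its mean square is at most $O(t_k^2)\big(\|V_k-\sum_hb_hV_h\|^2+\zeta\big)$. For small $\zeta$, the inequality $Q\ge0$ therefore forces

$$\|b\|^2+\Big\|V_k-\sum_{h<k}b_hV_h\Big\|^2\ge c_1\qquad\text{for all }k\text{ and }b,\tag{17}$$

where $c_1>0$ is independent of $\zeta$.

We finish with a log-determinant argument of the elliptical potential type (cf. Abbasi-Yadkori et al., 2011). Let $G$ be the Gram matrix of the $V_h$. Gram–Schmidt applied to the vectors $(V_h,e_h)$, with orthonormal $e_h$, turns (17) into $\det(\mathbb I+G)\ge(1+c_1)^m$.

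Split $V_h=V_h'+V_h''$, where

$$V_h'=(W_h,\ vW_h^{\mathsf T}r)/\sqrt{t_h},\qquad V_h''=(0,\ \eta_h)/\sqrt{t_h}.$$

The Gram matrix $G'$ of the first family has rank at most $D$ and, by (16), trace $O(m)$. The Gram matrix $G''$ of the second has trace $O(\zeta m)$. Since $G\preceq2G'+2G''$, concavity of $\log\det$ gives

$$m\log(1+c_1)\le\log\det(\mathbb I+2G')+2\operatorname{tr}G''\le D\log\big(1+O(m/D)\big)+O(\zeta m).$$

Fix $\zeta$ so small that the last term is at most half the left side. Then $m/D$ is bounded by an absolute constant. ∎

### B.3 Conclusion

Now $\zeta$ is fixed, and $C$ may depend on it. At most $(1+1/\zeta)^2D$ latents have $t>\zeta^2$, as noted after Lemma 1. At most $CD$ are quiet. Each of these contributes at most 1 to $\sum_h\kappa_h^{-1/2}$.

Every remaining active latent is weak and has $S>\zeta t$. By (9) and Lemma 2, $\mathbb E\nu^2=O(t+S)\le CS$. By Cauchy–Schwarz,

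$$S\le\sqrt{t/\zeta}\;\mathbb E[|\nu|^{5/2};\mathsf T]\le\sqrt{t/\zeta}\,\sqrt{14t}\,\sqrt{\mathbb E\nu^4}.$$

Hence $\kappa^{-1/2}\le Ct\le C\,\mathbb E\ell$. Summing with (5) proves the bound. The two consequences follow from Markov's inequality and from $\kappa_h\le N$. ∎

## C PROOF OF THEOREM 3

Normalizing the noise replaces $P$ by $P/\sigma^2$ and $J$ by $\sigma^2J$. The product $PJ$ is unchanged.

**Lemma 4.** *Under (7), $U:=\sum_h\mathbb E[\ell_h(1-\ell_h)]\le16J$.*

*Proof.* We first show that every latent satisfies

$$\mathbb E[\ell(1-\ell)^2a^2]\le2\,\mathbb E[\ell(1-\ell)].\tag{18}$$

If $t>1/9$, then $\tau\le3$ and $(1-\ell)a^2=\tau\varphi a^2\le2$. If $t\le1/9$, then (8) bounds the integrand by $\omega/4$, and (9) applies.

Let $\psi(y)=y/(4+y)$. This function is concave on $[0,\infty)$, and $y\mapsto\ell^2+(1-\ell)^2y/4$ is one of its tangent lines. Since $t\Gamma\le\ell/(1-\ell)+\ell a^2$, (18) gives

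$$\mathbb E\psi(t\Gamma)\le\mathbb E\ell^2+\tfrac34\mathbb E[\ell(1-\ell)]=\mathbb E\ell-\tfrac14\mathbb E[\ell(1-\ell)].$$

The matrix $M=\sum_h\Gamma_hW_hW_h^{\mathsf T}$ has the same nonzero eigenvalues as a Gram matrix with diagonal entries $t_h\Gamma_h$. By Jensen's inequality, $\operatorname{tr}\psi(M)\le\sum_h\psi(t_h\Gamma_h)$. By (10), $r$ is Lipschitz and $4\operatorname{div}r\ge D-\operatorname{tr}\psi(M)$. Now (5) and (7) give

$$\mathbb E\|r\|^2+U/4\le4\,\mathbb E\operatorname{div}r\le4\sqrt{J\,\mathbb E\|r\|^2}\le\mathbb E\|r\|^2+4J.\qquad∎$$

*Proof of Theorem 3.* For a weak latent let $g=(|\nu|-60)_+$. It vanishes with probability at least $1/2$, because $\mathbb E[|\nu|;\mathsf T]\le14t$. Hence $\mathbb Eg^2\le2\operatorname{Var}g$. By (7), (11) and Lemma 2,

$$S\le4\,\mathbb Eg^2\le8P\,\mathbb E[\chi;\mathsf T]\le C_1P(t^2+tS/\zeta).$$

Since $S$ is finite, every weak latent with $t\le\zeta/(2C_1P)$ is quiet.

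Every other weak latent satisfies $\mathbb E[\ell(1-\ell)]\ge t/4\ge c/P$, by (9) and (12). By Lemma 4 there are at most $CPJ$ of them. Adding the quiet latents and those with $t>\zeta^2$ gives $K\le C(D+PJ)$. Applying (7) to affine functions gives $D^2\le J\operatorname{tr}\operatorname{Cov}x\le JPD$. Thus $D\le PJ$, which proves the first claim.

If $t\ge1$, then (4) gives $1\le\ell+0.8\sqrt\ell$, so $\ell\ge4/9$. Hence $1\le\mathbb E\ell+\frac94\mathbb E[\ell(1-\ell)]$. Summing over these latents bounds their number by $D+36J$. ∎

## D PROOF OF THEOREM 4

An inactive latent contributes $-k_0$ to the ELBO, where $k_0=\frac12\log(4e/\pi^2)$.

**One coordinate.** Let $y$ be a centered Gaussian scale mixture with variance $s\in[3/4,1]$. We claim that one latent with noise variance $1/2$ achieves an ELBO of at least

$$-\tfrac12\log(2\pi es)-k_0+c_0,\tag{19}$$

where $c_0>0$ is absolute.

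Put $\alpha=2s-1$ and $b=\sqrt{\alpha/2}$. Under a standard Gaussian prior with field $b$, the marginal is $\mathcal N(0,s)$. The posterior is $\mathcal N(m,\tau_0^2)$ with $m=by/s$ and $\tau_0=(1+\alpha)^{-1/2}$. Using it as $q$ gives the ELBO $-\frac12\log(2\pi es)$.

Averaged over $y$, the latent $z$ is a Gaussian scale mixture of variance 1. By Jensen's inequality, $\mathbb E|z|\le\lambda:=\sqrt{2/\pi}$. Replace the prior by a Laplace prior of scale $\lambda$, which gives model (1) with field $b\lambda$. The ELBO changes by

$$\tfrac12\log(2\pi e)-\log(2\lambda)-\mathbb E|z|/\lambda\ge-k_0 .$$

Now let $\tau$ depend on $y$. Its part of the ELBO is $g(\tau)=\log\tau-\alpha\tau^2/2-\tau\mathcal M(m/\tau)/\lambda$. With $a=m/\tau_0$,

$$g'(\tau_0)=\tau_0-e^{-a^2/2},\qquad g''\ge-7\ \text{ on }[1/2,1].$$

The point $\tau_0+g'(\tau_0)/7$ lies in this interval and gains at least $g'(\tau_0)^2/14$. As $a$ is a Gaussian scale mixture of variance $\alpha$, Jensen's inequality gives $\mathbb Ee^{-a^2}\ge(1+2\alpha)^{-1/2}$. Therefore

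$$\|g'(\tau_0)\|_{L^2}\ge(1+2\alpha)^{-1/4}-(1+\alpha)^{-1/2}.$$

The right side has a positive minimum on $\alpha\in[1/2,1]$. This proves (19).

**Many coordinates.** Take a global maximum with $K<D/5$, normalize $\sigma=1$, and put $R=\mathbb E[rr^{\mathsf T}]$. For an inactive latent, choose $f=v\delta^{\mathsf T}r$ and $\gamma=0$ in (6). This gives $R\preceq\mathbb I$.

On the orthogonal complement of the fields, $r$ agrees with $x$. In the original units, therefore, $\sigma^2\ge\lambda_{\min}(\Sigma)\ge2\sigma_0^2$. So halving the noise variance is admissible, and equality holds in (5). The latter gives $\operatorname{tr}(\mathbb I-R)\le K$.

In an orthonormal basis of that complement, at most $4K$ coordinates have variance below $3/4$. We can thus select $D-5K$ coordinates with variances $s\in[3/4,1]$, and assign an inactive latent to each. Each such pair currently contributes

$$-\tfrac12\log(2\pi)-s/2-k_0\le-\tfrac12\log(2\pi es)-k_0.$$

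Halve the noise variance, use (19) for these pairs, and leave all other latents unchanged. Each pair gains at least $c_0$. The other $5K$ coordinates have expected squared reconstruction error at most $5K+\sum_h\mathbb E\ell_h\le6K$, so together they lose at most $3K$. Optimality forces $c_0(D-5K)\le3K$. Hence $K\ge cD$.

**White noise.** Let $x\sim\mathcal N(0,\mathbb I)$ and suppose $K\le D/2$. Choose a $K$-dimensional subspace containing the fields. Together with the active latents, it contributes strictly more than it would with $K$ inactive latents. Otherwise $W=0$ would also be a global maximum, contradicting $K\ge cD$. Copying the active block to an orthogonal subspace therefore increases the ELBO, which is a contradiction. ∎

## E PROOF OF THEOREM 2

Let $K=D(D-1)$, and let $w_1,\dots,w_K$ be the vectors $(e_i\pm e_j)/\sqrt2$ with $i<j$. They form a tight frame: $\sum_hw_hw_h^{\mathsf T}=(D-1)\mathbb I$. Each has inner product $\pm1/2$ with $4(D-2)$ others, its neighbors, and is orthogonal to the rest.

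The data consist of $x_n=bw_n$ for $n\le K$, padded with zeros to $N=LK$ points. We take $\sigma=1$ and $W_h=\sqrt t\,w_h$; a common rescaling accommodates any noise floor. Below, $o(1)$ tends to zero as $\min(L,D)\to\infty$.

**A stationary point.** For $\xi,\xi'\in[1/2,3/2]$, set $t=\xi/(vD)$ and $\omega_*=\xi'LD$. By (4), $\tau,\nu,\omega$ are functions of $u$, and $\omega$ increases from 0 to $\infty$ on $u\in[0,1)$. Let $u_*$ correspond to $\omega_*$.

Prescribe the residuals $r_n=u_*w_n/\sqrt t$, and zero at the zero points. Then $u_h=u_*w_h^{\mathsf T}w_n$ determines the codes. Because $\nu$ is odd in $u$ and the frame is tight, $r_n+W\nu(x_n)$ is the same multiple of $w_n$ for every $n$. Take this multiple as $b$, so that (4) holds. For the same reasons $\mathbb E[r\nu_h]$ is parallel to $w_h$. Stationarity thus reduces to the two equalities in (5).

For a pair $(n,h)$ with $n\ne h$, we have $|u|\le1/2$. Hence $\nu,\tau,1/\beta$ are $O(1)$ and $\tau^2\ge v-o(1)$, with $\tau^2=v+o(1)$ when $u=0$. It follows that

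$$D\,\mathbb E\ell=\xi+o(1),\qquad D\,\mathbb E\omega=\xi'+o(1),\qquad\mathbb E\|r\|^2\le\frac1{Lt}=o(D).$$

The equalities in (5) become $\xi'-\xi=o(1)$ and $\xi-1=o(1)$, with continuous, uniformly small right sides. Brouwer's fixed point theorem gives a solution with $\xi,\xi'=1+o(1)$.

**The Hessian.** Vary the noise as $\sigma=1/(1+\epsilon\alpha)$ and the dictionary as $\sigma(W+\epsilon\delta)$. This adds $D\alpha^2$ to $Q$ and adds $-\alpha x$ inside its norm. The Hessian of $-\mathcal L$ is the minimum of this form over $f,\gamma$.

Put $d_n=\delta_n^{\mathsf T}w_n$ and $g_n=u_*d_nw_n/t$, with $g_n=0$ at the zero points. At point $n$, bound the squared norm in $Q$ using $\|m\|^2\ge2g_n^{\mathsf T}m-\|g_n\|^2$. Write $\|\delta\|$ for the Frobenius norm. The resulting terms are as follows.

1. For $h=n$, the terms $2f_ng_n^{\mathsf T}W_n$ and $-2f_n\delta_n^{\mathsf T}r_n$ cancel. The rest of $Q_n$ is at least $-4d_n^2/t$. The terms $2\nu_ng_n^{\mathsf T}\delta_n=2\omega_*d_n^2/t$ average to $(2v+o(1))\|d\|^2$.

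2. For $h\ne n$, put $e_{nh}=\delta_h^{\mathsf T}r_n-W_h^{\mathsf T}g_n$. Completing the squares in $f_h$ and $\gamma_h$ gives
$$Q_h+2f_hg_n^{\mathsf T}W_h\ge(v-o(1))\|\delta_h\|^2-O(e_{nh}^2).$$

3. The sums $\sum_nd_n^2/t$, $\ \sum_n\|g_n\|^2$, $\ \sum_{n,h}e_{nh}^2$ and $\sum_{n\ne h}|\nu_h(x_n)g_n^{\mathsf T}\delta_h|$ are all $O(D^2)\|\delta\|^2$. The third uses the tight frame, and the fourth uses that each vector has $O(D)$ neighbors. After division by $N$, all four are $o(1)\|\delta\|^2$.

4. We have $x_n^{\mathsf T}r_n=\|r_n\|^2+\sum_h\omega_h=(1+o(1))\omega_*$. By Cauchy–Schwarz, the terms $-2\alpha g_n^{\mathsf T}x_n$ average to at least $-(2+o(1))\sqrt{vD}\,|\alpha|\,\|d\|$.

Since $2\sqrt{vD}\,|\alpha|\,\|d\|\le D\alpha^2/2+2v\|d\|^2$, we obtain, for all $f,\gamma$,

$$Q\ge\big(\tfrac12-o(1)\big)D\alpha^2+\big(v-o(1)\big)\|\delta\|^2 .$$

For a large fixed integer $L$ and all large $D$, this form is positive definite. The stationary point is therefore a strict local maximum with all $D(D-1)$ latents active. ∎
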